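\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}

\title{Storage Enforcement by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user leaves a string $x$ with a server, keeps a short fingerprint, and later audits the server with one random challenge. Husain, Ko, Rudra and Uurtamo showed that any list-decodable code yields an audit that forces the server to store nearly $C(x)$ bits, where $C(x)$ is the plain Kolmogorov complexity of $x$. Here the server runs a deterministic program, whose length is charged to the additive loss. Their proof builds a decoder for $x$ and encodes its inputs one by one.

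We prove the theorem with a single count of the messages for which a small memory can pass. The count gives a slightly smaller loss and does not need the server to halt. The protocol uses a code with the given parameters, found by exhaustive search. The given code can be kept whenever it is computable from its alphabet size, length and dimension. The same count covers colluding servers whose joint memory is measured as one string.
\end{abstract}

\section{Introduction}

The problem is the following. A user hands a string $x\in[q]^k$ to a remote server, which keeps some string $y$ in its place. Later the user, who has little memory and little bandwidth, wants evidence that $y$ is not too short. This is \emph{storage enforcement} (cf.~\cite{GJM}), a relative of \emph{proofs of retrievability} (cf.~\cite{JK,DVW}). A server may always keep a shortest program for $x$, so the most that can be enforced is about $C(x)$ bits.

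Husain, Ko, Rudra and Uurtamo~\cite{HKRU11} showed that fingerprinting nearly attains this limit. The user remembers one random symbol of the codeword $H(x)$, with its position, and asks the server for that symbol. Their main theorem states that a computable $(\rho,L)$ list-decodable code $H:[q]^k\to[q]^n$ yields an audit in which acceptance with probability at least $1-\rho$ forces
\begin{equation}\label{eq:old}
|y|\ \ge\ C(x)-\log(qLn^3)-2\log\log(qn)-c_0 .
\end{equation}
The constant $c_0$ includes the length of the server's program. Their proof, repeated in~\cite{HKRU12}, rebuilds the code, tabulates the server's answers, list decodes them, and selects $x$ by an advice string. It then packs $y$, the advice and the four numbers $q,n,k,\rho n$ into one description of $x$.

We give a proof in which none of these items has to be encoded. In the same model, Theorem~\ref{thm:one} establishes \eqref{eq:old} with $2\log\log q$ in place of $2\log\log(qn)$.\footnote{This also closes a small gap. The description in \cite{HKRU11,HKRU12} spends $2\log\log q+2\log\log n$ bits where \eqref{eq:old} allows $2\log\log(qn)$. The difference is unbounded, for instance when $q=n$.} The protocol is the same fingerprint, applied to the best code with the given parameters. Remarks~\ref{rem:keep} and~\ref{rem:four} treat a prescribed code, and Section~\ref{sec:many} reuses the count for colluding servers with one joint memory. Appendix~\ref{app} compares the two proofs.

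\paragraph{Our techniques:} Instead of recovering a particular $x$, we ask how many messages could be in its position. One memory content passes for at most $L$ messages, and there are fewer than $2^{b+1}$ contents of at most $b$ bits. So fewer than $2^{b+1}L$ messages can be handled with $b$ bits. Every member of a small enumerable set has small complexity, and it only remains to add up these counts over the parameters of the code. The terms $\log(qn^3)$ and $2\log\log q$ are what make that sum converge.

The fingerprint protocol, and the observation that passing confines $x$ to a list of size $L$, are taken from~\cite{HKRU11}. The link between enumerable sets and complexity is textbook material~\cite{LV,SUV}. Choosing a code by exhaustive search appears in~\cite{HKRU11} and, with list sizes restricted to powers of two, in a note of Shen~\cite{Shen}. Our contribution is the count over all parameters at once.

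\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and take logarithms to base $2$. Throughout, $q\ge2$ and $k,n,L\ge1$ are integers, and $O(1)$ is an absolute constant. A string $y\in[q]^t$ occupies $|y|=t\log q$ bits; rounding this up would only help. Strings carry their alphabet size with them. Programs are self-delimiting, and $|P|$ is the length of the program $P$.

\subsection{Verification Protocol}

We use the model of~\cite{HKRU11}. After receiving $x$, the server keeps $y\in[q]^*$. It answers a challenge $\beta$ with $\A(\beta,y)$, where $\A$ is a deterministic program. Both $y$ and $\A$ may depend on $x$. We also let $\A$ read $q,n,k$ and the code in use for free, and we allow it to run forever, which counts as a wrong answer.

\begin{definition}
A one-party verification protocol has \emph{resource bound} $(b_1,b_2)$ if the user keeps at most $b_1$ bits and the audit exchanges at most $b_2$ bits. It has \emph{verification guarantee} $(\eps,f)$ if, for every $x$, any server accepted with probability at least $\eps$ has $|y|\ge f(x)$.
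\end{definition}

Our protocols always accept an honest server. In all of our bounds,
\[
c_0=|\A|+O(1).
\]
The proof in~\cite{HKRU11} puts $|\A|$ into $c_0$ as well. Some such charge is unavoidable, since the program could contain $x$.

\subsection{List Decodability}

\begin{definition}
A \emph{code} is a map $H:[q]^k\to[q]^n$ with $k\le n$. It is \emph{$(\rho,L)$ list-decodable} if, for each $z\in[q]^n$, at most $L$ messages $x$ have $H(x)$ within Hamming distance $\rho n$ of $z$.
\end{definition}

Given $(q,n,k,L)$, let $r\le n$ be the largest integer for which some code is $(r/n,L)$ list-decodable. (Any injective code achieves $r=0$.) We call the lexicographically first such code the \emph{best code}, and $r$ its \emph{radius}. Exhaustive search finds both.

\subsection{Plain Kolmogorov Complexity}

\begin{definition}
$C(x)$ is the length of a shortest binary input on which a fixed optimal machine prints $x$.
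\end{definition}

We need one standard property.

\begin{fact}\label{fact}
Suppose that on each input $m$ the program $P$ enumerates a set $S_m$ of size at most $2^{m+4}$. Then $C(x)\le|P|+m+O(1)$ for all $x\in S_m$.
\end{fact}

\begin{proof}
Write $P$ and then, in exactly $m+4$ bits, the position of $x$ in the enumeration. The length of the second part reveals $m$.
\end{proof}

\section{The Result for One Remote Party}

The following statement contains Theorem~1 of~\cite{HKRU11}.

\begin{theorem}\label{thm:one}
If some code from $[q]^k$ to $[q]^n$ is $(\rho,L)$ list-decodable, then there is a one-party verification protocol with resource bound $(\log n+\log q,\ \log n+\log q)$ and verification guarantee $(1-\rho,f)$, where
\[
f(x)=C(x)-\log(qLn^3)-2\log\log q-c_0,\qquad c_0=|\A|+O(1).
\]
\end{theorem}

\begin{proof}
\emph{The protocol.} Round $L$ up to a power of two, which adds at most $1$ to $c_0$. Let $H$ be the best code for $(q,n,k,L)$; its radius is $r\ge\lfloor\rho n\rfloor$. The user draws a uniform $\beta\in[n]$ and keeps $(\beta,H(x)_\beta)$. To audit, she sends $\beta$ and accepts if the reply is $H(x)_\beta$. This meets the resource bound.

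Now fix $\A$ and let everything else vary. A \emph{tuple} is any $(q,n,k,L,y)$ with $k\le n$, $L$ a power of two and $y\in[q]^*$. Its \emph{cost} is $|y|+\log(qLn^3)+2\log\log q$. It \emph{passes for} $x\in[q]^k$ if, in the protocol with these parameters, $\A(\beta,y)$ is correct for at least $n-r$ challenges. Passing can be enumerated by running $\A$ on all inputs in parallel. Moreover,
\begin{equation}\tag{$*$}
\text{each tuple passes for at most $L$ messages,}
\end{equation}
since their codewords lie within distance $r$ of the word of answers (with missing answers filled in arbitrarily).

\emph{The count.} Let $S_m$ be the set of messages for which some tuple of cost less than $m$ passes. Fix $q$ and put $M=2^m/(q\log^2q)$. For $y\in[q]^t$, the cost condition reads $q^tLn^3<M$, so we may assume $M>1$. Let $N\ge1$ be least with $q^N\ge M$. Then $0\le t<N$.

For given $(n,k,t)$ there are $q^t$ strings $y$, and the admissible powers of two $L$ add up to less than $2M/(q^tn^3)$. By $(*)$, this triple contributes at most $2M/n^3$ messages. Fewer than $2q^{N-1}<2M$ messages have length $k<N$, and all others have $N\le k\le n$. So the alphabet $[q]$ contributes at most
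\[
2M+\sum_{n\ge N}n\cdot N\cdot\frac{2M}{n^3}\ \le\ 6M
\]
messages, because $\sum_{n\ge N}n^{-2}\le2/N$. Since $\sum_{q\ge2}1/(q\log^2q)\le\sum_{i\ge1}i^{-2}<2$, we get $|S_m|<2^{m+4}$.

A server accepted with probability at least $1-\rho$ has a tuple that passes for $x$. Fact~\ref{fact}, with $m$ the least integer above the cost of that tuple, gives $|y|\ge f(x)$.
\end{proof}

Searching for the best code is slow, and one may prefer a given code. The next two remarks show how to keep it. In both, the length of the program that generates the code is added to $c_0$, as in~\cite{HKRU11}.

\begin{remark}\label{rem:keep}
Suppose that a program generates $H$ from $(q,n,k)$. Use $H$ in place of the best code, and let $r\le n$ be the largest radius at which its lists have size at most $L$. (If there is no such radius, the tuple passes for nothing.) The proof and the bound are unchanged.
\end{remark}

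\begin{remark}\label{rem:four}
Suppose that the generating program also needs $r=\lfloor\rho n\rfloor$. An even shorter count keeps $H$ at an extra loss of $2\log\log(2n)$, which matches the description length computed in~\cite{HKRU11,HKRU12}. Take $L$ to be the exact list size at radius $r$, which is computable. Put $x$ in $S_m$ if, for some $(q,n,k,r)$, some $y$ passes for $x$ with
\[
2^{|y|}L<M:=\frac{2^m}{qn^3\log^2q\,\log^2(2n)}.
\]
Each $(q,n,k,r)$ allows at most $2M/L$ strings $y$, and hence at most $2M$ messages. There are at most $2n^2$ pairs $(k,r)$, so
\[
|S_m|\le 2^{m+2}\sum_{q\ge2}\frac1{q\log^2q}\sum_{n\ge1}\frac1{n\log^2(2n)}<2^{m+4},
\]
and Fact~\ref{fact} applies.
\end{remark}

\section{The Result for Multiple Remote Parties}\label{sec:many}

Now $x$ is cut into $s$ equal blocks $x_1,\dots,x_s$, one per server. A nonempty coalition $T\subseteq[s]$ behaves arbitrarily, and the other servers are honest. Let $x_T$ be the concatenation of the coalition's blocks. The coalition keeps one string $y_T\in[q]^*$, from which a program $\A$ computes its answers $(a_i)_{i\in T}$.\footnote{In~\cite{HKRU11}, $y_T$ is the concatenation of the members' strings. The proofs there also compute all the answers from $y_T$ and put the members' programs into $c_0$.} In an \emph{$(s,s)$-party} protocol, the guarantee $(\eps,f)$ means that, for every such $T$, acceptance with probability at least $\eps$ forces $|y_T|\ge f(x_T)$.

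No new count is needed. The one above used only enumerability and $(*)$. So for \emph{any} notion of passing that satisfies $(*)$ and is enumerated by a program $P$, it shows that
\begin{equation}\label{eq:gen}
C(x)\le|P|+|y|+\log(qLn^3)+2\log\log q+O(1)
\end{equation}
whenever $(q,n,k,L,y)$ passes for $x$. The next two theorems are Theorems~2 and~3 of~\cite{HKRU11}, with $n^4$ lowered to $n^3$ and $\log\log(qn)$ lowered to $\log\log q$. In their proofs, tuples not of the indicated form pass for nothing.

\subsection{One Hash per Server}

\begin{theorem}\label{thm:each}
If some code from $[q]^{k/s}$ to $[q]^n$ is $(\rho,L)$ list-decodable, then there is an $(s,s)$-party protocol with resource bound $(\log n+s\log q,\ s(\log n+\log q))$ and guarantee $(1-\rho,f)$, where
\[
f(x)=C(x)-s-\log(s^2qL^sn^3)-2\log\log q-c_0 .
\]
\end{theorem}

\begin{proof}
Let $\Lambda$ be the least power of two with $\Lambda\ge L^s$. Let $H$ be the best code for $(q,n,k/s,\lfloor\Lambda^{1/s}\rfloor)$; its radius is $r\ge\lfloor\rho n\rfloor$. The user keeps a uniform $\beta$ and all $s$ symbols $H(x_i)_\beta$. She sends $\beta$ to every server and accepts if each returns its symbol.

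Fix $\A$, $s$ and $|T|$. Say that $(q,sn,|T|k/s,\Lambda,y_T)$ passes for $x_T$ if all the coalition's answers are correct on at least $n-r$ challenges. Each of the $|T|$ blocks then has at most $\Lambda^{1/s}$ possible values, so $(*)$ holds. We have $|P|\le|\A|+4\log s+O(1)$, and \eqref{eq:gen} gives
\[
C(x_T)\le|\A|+|y_T|+\log(s^7qL^sn^3)+2\log\log q+O(1).
\]
Finally, $5\log s\le s+O(1)$.
\end{proof}

\subsection{One Hash for All Servers}

\begin{theorem}\label{thm:linear}
If some linear code from $\F_q^k$ to $\F_q^n$ is $(\rho,L)$ list-decodable, then there is an $(s,s)$-party protocol with resource bound $(\log n+\log q,\ s(\log n+\log q))$ and guarantee $(1-\rho,f)$, where
\[
f(x)=C(x)-s-\log(s^2qLn^3)-2\log\log q-c_0 .
\]
\end{theorem}

\begin{proof}
Round $L$ up to a power of two. Let $H$ be best among the linear codes; its radius is $r\ge\lfloor\rho n\rfloor$. Write $\hat x_i$ for $x$ with all blocks but the $i$th set to zero, and put $\hat x_T=\sum_{i\in T}\hat x_i$. The user keeps a uniform $\beta$ and $H(x)_\beta$. She asks server $i$ for $H(\hat x_i)_\beta$ and accepts if the replies sum to $H(x)_\beta$. By linearity, this happens exactly when $\sum_{i\in T}a_i=H(\hat x_T)_\beta$.

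Fix $\A$, $s$ and $T$. Say that $(q,n,|T|k/s,L,y_T)$ passes for $x_T$ if this equality holds on at least $n-r$ challenges. The map $x_T\mapsto\hat x_T$ is injective, so $(*)$ holds. Apply \eqref{eq:gen} with $|P|\le|\A|+s+2\log s+O(1)$.
\end{proof}

\section{A Corollary}

The count also applies to the efficient polynomial hash used in~\cite{HKRU11}. We need the Johnson bound in the following form~\cite{Gur}: a code of length $n$ and minimum distance $d$ over $q$ symbols is $(1-\sqrt{1-d/n},\,2qn)$ list-decodable.

\begin{corollary}
Let $0<\eps\le1$ and let $q\ge k/\eps^2$ be a prime power. For $x=(x_0,\dots,x_{k-1})\in\F_q^k$, the audit that asks for $\sum_ix_i\beta^i$ at a uniform $\beta\in\F_q$ has resource bound $(2\log q,2\log q)$ and guarantee $(\eps,f)$, where
\[
f(x)=C(x)-6\log q-2\log\log q-c_0 .
\]
\end{corollary}

\begin{proof}
The Reed--Solomon code with $n=q$ is generated from $(q,k)$ and has distance $n-k+1$. It is therefore $(1-\eps,2q^2)$ list-decodable, and Remark~\ref{rem:keep} applies.
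\end{proof}

\appendix
\section{Comparison with Earlier Work}\label{app}

\begin{table}[h]
\centering
\caption{The two proofs for one server. The last row omits the common loss $\log(qLn^3)+c_0$.}
\medskip
\small
\begin{tabular}{lll}
\toprule
 & Proof in~\cite{HKRU11,HKRU12} & Theorem~\ref{thm:one}\\
\midrule
Method & decoder with advice & size of one set\\
Encoded, besides programs & $y$, advice, $q$, $n$, $k$, $\rho n$ & one position\\
Code in the hypothesis & from a computable family & arbitrary\\
Code in the protocol & the given one & the best one (see Remarks~\ref{rem:keep}, \ref{rem:four})\\
Server must halt & yes & no\\
Remaining loss & $2\log\log q+2\log\log n$ & $2\log\log q$\\
\bottomrule
\end{tabular}
\end{table}

Dodis, Vadhan and Wichs~\cite{DVW} analyze similar audits through list decoding, with the aim of retrieving the file. Shen~\cite{Shen} translates between binary list-decodable codes and conditional complexity, up to $O(\log n)$ terms. Ball and Guan~\cite{BG} use list decoding to make time-bounded incompressibility robust to errors. Like~\cite{HKRU11,HKRU12}, these last two works get their complexity bound from list decodability by naming a string's position in one decoded list.

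\end{document}
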